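# An elementary condition number bound for two-level Schwarz preconditioners with GDSW coarse spaces for high-order finite elements in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level overlapping Schwarz preconditioners with Generalized Dryja–Smith–Widlund (GDSW) and Reduced GDSW (RGDSW) coarse spaces are considered for conforming $\mathbb P_k$ and $\mathbb Q_k$ discretizations of the Poisson problem in 2D. A short, self-contained proof of the condition number bound of Bevilacqua, Klawonn, Lanser, and Wasiak is given in their setting: shape-regular subdomains of comparable size, a shape-regular mesh that is quasi-uniform on each subdomain, and finite overlap. The argument yields the stronger bound $C(1+H/\delta+\log(Hk^2/h))$, in which a sum replaces a product of three factors. Neither a discrete Sobolev inequality nor a high-order interpolation or extension operator is needed. Instead, the partition of unity is applied to Bernstein coefficients, and the interface values of the coarse functions are extended by explicit formulas.

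**Key words.** domain decomposition, overlapping Schwarz preconditioners, GDSW, RGDSW, high-order finite elements, Bernstein polynomials

**MSC codes.** 65N55, 65N30, 65F08

## 1. Introduction

High-order finite element methods call for preconditioners whose quality depends at most mildly on the polynomial degree $k$. For overlapping Schwarz methods with a standard low-order coarse space, Pavarino [13] obtained bounds independent of $k$ on quadrilateral meshes, and Schöberl, Melenk, Pechstein, and Zaglmayr [14] did so on simplicial meshes. The main difficulty is to split a piecewise polynomial stably into local parts without raising its degree. Another such splitting is given by the bubble transform of Falk and Winther [9], recently extended to variable degrees in [12].

The GDSW coarse space of Dohrmann, Klawonn, and Widlund [4] and its reduced variant RGDSW [6] require no coarse mesh. For linear elements in the plane, the bound $C(1+H/\delta)(1+\log(H/h))^2$ was shown in [4]; see also [5]. For $\mathbb P_k$ and $\mathbb Q_k$ elements and both coarse spaces, Bevilacqua, Klawonn, Lanser, and Wasiak [1, Theorem 4.1] derived

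$$
\kappa(M^{-1}A)\le C\Bigl(1+\frac H\delta\Bigr)\Bigl(1+\log\frac Hh\Bigr)\Bigl(1+\log\frac{Hk^2}{h}\Bigr),\tag{1.1}
$$

where $H$, $h$, and $\delta$ are the subdomain size, the mesh size, and the overlap. Theirs is the only earlier proof of (1.1) known to us. It combines a high-order discrete Sobolev inequality, the degree-reduction operators of Eibner and Melenk [8], and an extension of the edge lemma of Klawonn, Rheinbach, and Widlund [11].

In this work, we use none of these three results. For the Poisson problem, under the usual regularity and finite overlap conditions (A1)–(A3) below, we prove

$$
\kappa(M^{-1}A)\le C\Bigl(1+\frac H\delta+\log\frac{Hk^2}{h}\Bigr),\tag{1.2}
$$

which implies (1.1). The proof rests on three observations.

- A function can be localized by multiplying its Bernstein coefficients by the values of a cutoff function. This preserves the degree, and its stability follows from the Legendre differential equation.
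- The coarse function may be replaced by any finite element function with the same interface values, since the difference splits orthogonally into the local spaces. We choose an explicit, bounded replacement. This keeps the logarithm out of the overlap term.
- Averages may serve as coarse coefficients, so no point values have to be estimated. The resulting coarse function lies in both coarse spaces.

Section 2 fixes the discretization and Section 3 the preconditioners. The bound is proved in Section 4.

## 2. Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. After lifting the Dirichlet data, the Poisson problem is posed in $H_0^1(\Omega)$ with the bilinear form $a(u,w)=\int_\Omega\nabla u\cdot\nabla w\,dx$.

We use a conforming, shape-regular mesh of triangles or convex quadrilaterals. An element $K$ of diameter $h_K$ is the image of the unit triangle or unit square $\hat K$ under an affine or bilinear map $F_K$ with $|DF_K|\le Ch_K$ and $|(DF_K)^{-1}|\le C/h_K$. Let $S_h^k$ be the space of continuous functions whose pullbacks lie in $\mathbb P_k$ or $\mathbb Q_k$, respectively. We set $V:=S_h^k\cap H_0^1(\Omega)$ and denote the stiffness matrix on $V$ by $A$.

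The corners of the elements are called *nodes*. We write $\lambda_b\in S_h^1$ for the hat function of the node $b$, and $I_hf:=\sum_bf(b)\lambda_b$. Since the hat functions sum to one,

$$
|\nabla I_hf|\le Ch_K^{-1}\max_{b,b'\text{ nodes of }K}|f(b)-f(b')|\qquad\text{on }K.\tag{2.1}
$$

## 3. Overlapping Schwarz method with GDSW coarse spaces

Let $\Omega_1,\dots,\Omega_N$ be a nonoverlapping decomposition of $\Omega$ into simple polygons that are unions of elements, and let $\Sigma:=\bigcup_i\partial\Omega_i$. A *vertex* is a point shared by at least three subdomains, or by $\partial\Omega$ and at least two subdomains. The set of vertices is $\mathcal V$. The *edges* $\mathcal E$ are the connected components of $(\Sigma\cap\Omega)\setminus\mathcal V$. Each is an open polygonal arc between two distinct vertices. The overlapping subdomains $\Omega_i'$ are also unions of elements.

We make the following assumptions.

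- **(A1)** The subdomains have diameters $H_i\in[cH,H]$ and boundedly many vertices. They are shape regular, that is, the domains $H^{-1}\Omega_i$ are uniformly Lipschitz.
- **(A2)** The mesh on $\Omega_i$ is quasi-uniform, with largest element diameter $h_i$. We set $h:=\min_ih_i$.
- **(A3)** $\Omega_i'$ contains every element at distance less than $\delta$ from $\Omega_i$. Each element belongs to at most $N_0$ of the $\Omega_i'$.

These conditions spell out the setting of [1, Section 4.5], including the finite overlap needed by the Schwarz theory used there. As in that proof, $H/h$ stands for $\max_iH_i/h_i$ up to a constant. On a globally quasi-uniform mesh, $h$ may be taken to be the largest element diameter.

Throughout, $c$ and $C$ denote positive constants that depend only on the shape regularity of the mesh and the constants in (A1)–(A3). If $\Omega$ has holes, they may also depend on the size of the holes relative to $\Omega$.

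Let $V_i\subset V$ consist of the functions that vanish outside $\Omega_i'$, and let $R_i$ be the restriction to its degrees of freedom (DOFs). The preconditioner is

$$
M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i,
$$

where the columns of $\Phi$ form a basis of the coarse space $V_0$.

### 3.1. GDSW for high-order discretizations

An *interface component* $\mathcal P$ is an edge or a vertex in $\Omega$. Its coarse function $\phi^{\mathcal P}\in V$ has the value one at the DOFs of $\mathcal P$ and zero at the other DOFs on $\Sigma$. It is discrete harmonic, that is, $a$-orthogonal to all functions in $V$ that vanish on $\Sigma$.

With the equidistant DOFs of [1], the traces are determined by the Lagrange polynomial

$$
\ell(t)=\prod_{j=1}^k\Bigl(1-\frac{kt}{j}\Bigr),\qquad \ell(0)=1,\quad\ell(1)=0.\tag{3.1}
$$

Indeed, put $s_v:=1-\lambda_v$. For a vertex $v\in\Omega$, and for an edge $\mathcal E$ with endpoints $v,v'\in\mathcal V$, respectively,

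$$
\phi^v=\ell(s_v)\ \text{ on }\Sigma,\qquad
\phi^{\mathcal E}=\begin{cases}1-\ell(s_v)-\ell(s_{v'})&\text{on }\mathcal E,\\0&\text{on }\Sigma\setminus\mathcal E.\end{cases}\tag{3.2}
$$

This is the construction of [1, Section 3]. The analysis in [1, Section 4.4] works with piecewise linear traces, which correspond to $\ell(t)=1-t$ in (3.2). We allow both choices of $\ell$. In either case, the GDSW coarse space is the span of the $\phi^{\mathcal P}$.

### 3.2. RGDSW

Let $n_{\mathcal E}$ be the number of endpoints of $\mathcal E$ in $\Omega$. The RGDSW coarse space is spanned by

$$
\psi^v:=\phi^v+\sum_{\mathcal E:\ v\in\overline{\mathcal E}}\frac1{n_{\mathcal E}}\,\phi^{\mathcal E},\qquad v\in\mathcal V\cap\Omega.\tag{3.3}
$$

It is a subspace of the GDSW coarse space.

## 4. Condition number bound for GDSW and RGDSW

**Theorem 4.1.** *Assume (A1)–(A3), and let $M^{-1}$ be the GDSW or the RGDSW preconditioner for the $\mathbb P_k$ or $\mathbb Q_k$ discretization of the Poisson problem, $k\ge1$. Then*

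$$
\kappa(M^{-1}A)\le C\Bigl(\frac H\delta+\Lambda\Bigr),\qquad\Lambda:=1+\log\frac{Hk^2}{h},
$$

*with $C$ independent of $h$, $H$, $k$, $\delta$, and $N$. In particular, (1.1) holds.*

The Lipschitz condition in (A1) can be weakened; see Remark 4.6.

### 4.1. Auxiliary results

We need two classical inequalities for polynomials $p$ of degree at most $k$:

$$
\|p'\|_{L^\infty(0,1)}\le2k^2\|p\|_{L^\infty(0,1)},\qquad
\int_0^1t(1-t)\,p'(t)^2\,dt\le k(k+1)\int_0^1p(t)^2\,dt.\tag{4.1}
$$

The first is Markov's inequality [3, Chapter 4]. The second follows by expanding $p$ in the shifted Legendre polynomials, which are orthogonal and satisfy $-(t(1-t)L_n')'=n(n+1)L_n$.

The Lipschitz condition enters only through two standard consequences. First, $\Omega_i$ is a John domain with a uniform constant $C_J\ge1$. This means that every $p\in\Omega_i$ can be joined to a fixed center $x_i$ by a curve in $\Omega_i$ whose points $q$ satisfy

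$$
|p-q|\le C_J\operatorname{dist}(q,\partial\Omega_i).\tag{4.2}
$$

Taking $q=x_i$ gives $|\Omega_i|\ge cH^2$. Hence a disc of radius $3H$ meets boundedly many subdomains and contains boundedly many vertices.

Second, the layer $\Omega_{i,t}:=\{x\in\Omega_i:\operatorname{dist}(x,\partial\Omega_i)<t\}$ satisfies the estimate of Dryja and Widlund [7], [15, Lemma 3.10],

$$
\|f\|_{L^2(\Omega_{i,t})}^2\le Ct\bigl(H|f|_{H^1(\Omega_i)}^2+H^{-1}\|f\|_{L^2(\Omega_i)}^2\bigr),\qquad f\in H^1(\Omega_i),\ t>0.\tag{4.3}
$$

This is trivial for $t\ge cH$. For smaller $t$, the layer is covered by boundedly many Lipschitz charts, in which it has height at most $Ct$. On each vertical segment of length $L\simeq H$ we have $\sup f^2\le2\int(L^{-1}f^2+Lf'^2)$, and integration gives (4.3). The choice $f=1$ shows that $|\Omega_{i,t}|\le CtH$.

As in Clément's interpolation [2], our coarse coefficients will be averages. Extend $u\in V$ by zero, let $D_i$ be the disc of radius $3H$ about $x_i$, and set

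$$
U_i:=|u|_{H^1(D_i)},\qquad
\mu_i:=\begin{cases}|\Omega_i|^{-1}\int_{\Omega_i}u\,dx&\text{if }\partial\Omega_i\cap\partial\Omega=\emptyset,\\0&\text{otherwise.}\end{cases}
$$

The discs have bounded overlap, so $\sum_iU_i^2\le C\,a(u,u)$.

**Lemma 4.2 (Averages).** *We have $\|u-\mu_i\|_{L^2(D_i)}\le CHU_i$. If $\overline\Omega_j$ meets $\overline\Omega_i$, then $|\mu_j-\mu_i|\le CU_i$.*

*Proof.* Let $\bar u$ be the mean of $u$ on $D_i$. Poincaré's inequality on a disc gives $\|u-\bar u\|_{L^2(D_i)}\le CHU_i$. It therefore suffices to show $|\mu_j-\bar u|\le CU_i$ for all $j$ as above, including $j=i$.

If $\partial\Omega_j$ does not meet $\partial\Omega$, this follows from the Cauchy–Schwarz inequality and $|\Omega_j|\ge cH^2$. Otherwise $\mu_j=0$. Take a disc $B\subset D_i$ of radius $cH$ about a point of $\partial\Omega_j\cap\partial\Omega$, such that every concentric circle in $B$ meets $\partial\Omega$. (If $\partial\Omega$ is connected, $c=1/2$ will do.) Since $u$ has a zero on each of these circles, integration along them gives $\|u\|_{L^2(B)}\le CHU_i$. Thus

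$$
|B|^{1/2}|\bar u|\le\|u-\bar u\|_{L^2(B)}+\|u\|_{L^2(B)}\le CHU_i.\qquad\square
$$

### 4.2. High-order product inequality

The Bernstein polynomials $B_{mn}$ on the unit triangle and on the unit square are, respectively,

$$
\frac{k!}{m!\,n!\,(k-m-n)!}\,x^my^n(1-x-y)^{k-m-n},\qquad
\binom km\binom kn x^m(1-x)^{k-m}y^n(1-y)^{k-n}.
$$

Attach $B_{mn}$ to the point $(m/k,n/k)$. On a side of $\hat K$, the polynomials attached to that side reduce to the univariate Bernstein basis, and the others vanish. They therefore join to a basis $\{B_\xi\}$ of $S_h^k$, indexed by the images $\xi$ of these points. For $\theta\in S_h^1$ and $w=\sum_\xi w_\xi B_\xi$, define

$$
\theta\odot w:=\sum_\xi\theta(\xi)\,w_\xi B_\xi\in S_h^k.
$$

This product is bilinear, and $1\odot w=w$. It vanishes on every element, and on every element side, on which $\theta$ or $w$ vanishes.

**Lemma 4.3 (Product inequality).** *For all $\theta\in S_h^1$, $w\in S_h^k$, and every element $K$,*

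$$
|\theta\odot w|_{H^1(K)}\le C\bigl(\|\theta\|_{L^\infty(K)}|w|_{H^1(K)}+\|\nabla\theta\|_{L^\infty(K)}\|w\|_{L^2(K)}\bigr).
$$

*Proof.* By scaling, we may take $K=\hat K$. Put $Xw:=x\odot w$, $Yw:=y\odot w$, and

$$
T:=\begin{cases}x(1-x-y)\,\partial_x+xy\,(\partial_x-\partial_y)&\text{on the triangle,}\\x(1-x)\,\partial_x&\text{on the square.}\end{cases}
$$

Then $TB_{mn}=(m-kx)B_{mn}$. On the square, this is the classical differentiation formula for Bernstein polynomials [3, Chapter 10]. On the triangle, it holds because $T$ multiplies $x$, $y$, and $1-x-y$ by $1-x$, $-x$, and $-x$, respectively. Since $XB_{mn}=(m/k)B_{mn}$, we obtain

$$
Xw=xw+\tfrac1k\,Tw.\tag{4.4}
$$

Each term of $T$ differentiates along a family of parallel chords of $\hat K$. On a chord parametrized by $t\in[0,1]$, it equals $\sigma\,t(1-t)\,d/dt$ with a constant $\sigma\in[0,1]$. Here $\sigma=1-y$ or $\sigma=x+y$ on the triangle, and $\sigma=1$ on the square. Applying the second inequality in (4.1) on each chord and integrating over the chords gives

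$$
\|Tp\|_{L^2(\hat K)}\le2k\|p\|_{L^2(\hat K)}
$$

for $p\in\mathbb P_k$ or $p\in\mathbb Q_k$, respectively. We use this for $p=w$, $\partial_xw$, and $\partial_yw$. Since $|\nabla(Tw)-T(\nabla w)|\le C|\nabla w|$, formula (4.4) shows that $X$ is bounded in the $H^1(\hat K)$ norm, uniformly in $k$. By symmetry, so is $Y$.

Finally, write $\theta=c_0+c_1x+c_2y+c_3xy$, with $c_3=0$ on the triangle, and let $c_*:=|c_1|+|c_2|+|c_3|$. Then $\theta\odot w=(c_0+c_1X+c_2Y+c_3XY)w$, so

$$
|\theta\odot w|_{H^1(\hat K)}\le(|c_0|+Cc_*)\,|w|_{H^1(\hat K)}+Cc_*\|w\|_{L^2(\hat K)}.
$$

The claim follows from $|c_0|+c_*\le C\|\theta\|_{L^\infty(\hat K)}$ and $c_*\le C\|\nabla\theta\|_{L^\infty(\hat K)}$. $\square$

### 4.3. Edge lemma

We first estimate the polynomial $\ell$.

**Lemma 4.4.** *For $0<t\le1$, we have $|\ell(t)|\le1$ and $|\ell'(t)|\le2\min(k^2,1/t)$.*

*Proof.* It suffices to show that $|(t\ell)'|\le1$ on $[0,1]$. Integration then gives $|\ell|\le1$, hence $|t\ell'|\le2$, and Markov's inequality gives $|\ell'|\le2k^2$.

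The case $\ell=1-t$ is clear. For (3.1), we have $(t\ell)'(t)=\omega_k'(kt)$, where $\omega_n(x):=x\prod_{j=1}^n(1-x/j)$. We show by induction that $|\omega_n'|\le1$ on $[0,n]$, starting from $\omega_1'=1-2x$. For $n\ge2$ and $0\le x\le n-1$, the induction hypothesis gives $|\omega_{n-1}(x)|\le x$, and so

$$
|\omega_n'(x)|=\Bigl|\Bigl(1-\frac xn\Bigr)\omega_{n-1}'(x)-\frac{\omega_{n-1}(x)}n\Bigr|\le1-\frac xn+\frac xn=1.
$$

The symmetry $\omega_n(n-x)=(-1)^{n+1}\omega_n(x)$ covers $[n-1,n]$. $\square$

Cutoff functions whose gradient is bounded by the inverse distance to the vertices are the usual device behind low-order edge lemmas [5, 11, 15]. We construct one directly and correct its trace near the vertices. The correction uses a rational factor of the kind found in the cutoff operators of [9].

**Lemma 4.5 (Bounded vertex and edge functions).** *For every interface component $\mathcal P$, there is a function $\vartheta_{\mathcal P}\in V$ with $\vartheta_{\mathcal P}=\phi^{\mathcal P}$ on $\Sigma$ such that*

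$$
\|\vartheta_{\mathcal P}\|_{L^\infty(\Omega)}\le5,\qquad|\vartheta_{\mathcal P}|_{H^1(\Omega_i)}^2\le C\Lambda\quad\text{whenever }\mathcal P\subset\partial\Omega_i.
$$

*Proof.* Let $r(x):=\operatorname{dist}(x,\mathcal V)$. We construct $\vartheta_{\mathcal P}$ with

$$
|\nabla\vartheta_{\mathcal P}|\le C\min(k^2/h,\,1/r).\tag{4.5}
$$

This implies the energy bound. Indeed, the vertex nearest to a point of $\Omega_i$ lies within distance $H$ of that point, and it is one of boundedly many. Polar coordinates about these vertices give

$$
|\vartheta_{\mathcal P}|_{H^1(\Omega_i)}^2\le C\int_0^H\min(k^2/h,1/\rho)^2\rho\,d\rho\le C\Lambda.
$$

*Step 1: separation of the edges.* For an edge $\mathcal E$, let $d(x):=\operatorname{dist}(x,\mathcal E)$. We claim that

$$
r(x)\le C_J\,d(x)\qquad\text{for }x\in\Sigma\setminus\mathcal E.\tag{4.6}
$$

Let $y\in\overline{\mathcal E}$ be nearest to $x$. If $y$ is a vertex, we are done. Otherwise, let $x'$ be the first point of the closed set $\Sigma\setminus\mathcal E$ on the segment from $y$ to $x$. By the choice of $y$, the open segment $(y,x')$ also misses $\mathcal E$. It therefore lies in a subdomain $\Omega_j$ adjacent to $\mathcal E$ and cuts it into two polygons.

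Since $y\in\mathcal E$ and $x'\notin\mathcal E$, each polygon has an endpoint of $\mathcal E$ on its boundary. Choose one that does not contain the center $x_j$. The John curve from any point $p$ of this polygon meets $(y,x')$ at some point $q$. By (4.2),

$$
|p-x|\le C_J|q-y|+|q-x|\le C_J|x-y|.
$$

Letting $p$ tend to the endpoint proves (4.6).

*Step 2: a low-order cutoff.* Set $\chi:=\max(0,1-C_Jd/r)$ away from $\mathcal V$, and $\chi:=0$ on $\mathcal V$. Then $0\le\chi\le1$ and $\chi=1$ on $\mathcal E$. By (4.6), $\chi=0$ on $\Sigma\setminus\mathcal E$. If $v,v'$ are the endpoints of $\mathcal E$, it follows that

$$
I_h\chi=1-\lambda_v-\lambda_{v'}\ \text{ on }\mathcal E,\qquad I_h\chi=0\ \text{ on }\Sigma\setminus\mathcal E.\tag{4.7}
$$

The functions $d$ and $r$ are 1-Lipschitz, and $C_Jd<r$ wherever $\chi>0$. Hence $|\nabla\chi|\le(C_J+1)/r$.

For $x\in K$, (2.1) gives $|\nabla I_h\chi(x)|\le C/h_K$. If $r(x)\ge2h_K$, then $r\ge r(x)/2$ on $K$, and (2.1) also gives the bound $C/r(x)$. If $r(x)<2h_K$, the latter bound follows from the former. Thus $|\nabla I_h\chi|\le C\min(1/h,1/r)$.

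*Step 3: the high-order functions.* Let $g(t):=1-t-\ell(t)$. Then $g(0)=g(1)=0$, and Lemma 4.4 yields

$$
|g|\le2,\qquad|\ell'(t)|+|g'(t)|+|g(t)|/t\le C\min(k^2,1/t).\tag{4.8}
$$

For an endpoint $v$ of $\mathcal E$, let $b$ be the next node along $\overline{\mathcal E}$, and put $\beta_v:=\lambda_b\,g(s_v)/s_v$. We define the vertex and edge functions by

$$
\vartheta_v:=\ell(s_v),\qquad\vartheta_{\mathcal E}:=I_h\chi+\beta_v+\beta_{v'}.
$$

Both lie in $S_h^k$, because $g(t)/t$ is a polynomial of degree at most $k-1$. Since $0\le\lambda_b\le s_v$, they are bounded by $1$ and $5$, respectively.

On the element side $[v,b]$, we have $\lambda_b=s_v$. On every other element side, $\lambda_b$ or $\lambda_v$ vanishes, and so does $\beta_v$. Therefore $\beta_v=g(s_v)=\lambda_v-\ell(s_v)$ on $\mathcal E$, and $\beta_v=0$ on $\Sigma\setminus\mathcal E$. Together with (4.7), this gives the traces (3.2).

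It remains to check (4.5) for $\vartheta_v$ and $\beta_v$. Both vanish on elements that do not contain $v$. On an element $K\ni v$, write $s=s_v$ and place $v$ at the origin of $\hat K$. Then $s=\hat x+\hat y$ or $s=1-(1-\hat x)(1-\hat y)$. In both cases $s\ge\max(\hat x,\hat y)\ge c\,r/h_K$. Moreover,

$$
\nabla\vartheta_v=\ell'(s)\nabla s,\qquad
\nabla\beta_v=\frac{g(s)}s\nabla\lambda_b+\frac{\lambda_b}s\Bigl(g'(s)-\frac{g(s)}s\Bigr)\nabla s.
$$

By (4.8), both gradients are bounded by $Ch_K^{-1}\min(k^2,1/s)\le C\min(k^2/h,1/r)$. $\square$

### 4.4. Proof of the condition number bound

We recall the standard reduction [15, Chapter 2]. The matrix $M^{-1}A$ represents $\sum_{i=0}^N\Pi_i$, where $\Pi_i$ is the $a$-orthogonal projection onto $V_i$. Since $a(\Pi_iu,u)\le|u|_{H^1(\Omega_i')}^2$ for $i\ge1$, its largest eigenvalue is at most $N_0+1$. If $u=\sum_{i=0}^Nu_i$ with $u_i\in V_i$, then

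$$
a(u,u)^2=\Bigl(\sum_ia(\Pi_iu,u_i)\Bigr)^2\le\sum_ia(\Pi_iu,u)\,\sum_ia(u_i,u_i).
$$

It is thus enough to decompose every $u\in V$ with

$$
\sum_{i=0}^Na(u_i,u_i)\le C\Bigl(\frac H\delta+\Lambda\Bigr)a(u,u).\tag{4.9}
$$

*The coarse part.* For each vertex $v\in\Omega$, choose an adjacent subdomain $\Omega_j$ and let $c_v:=\mu_j$. The function

$$
u_0:=\sum_vc_v\psi^v=\sum_{\mathcal P}c_{\mathcal P}\phi^{\mathcal P}
$$

lies in both coarse spaces. By (3.3), $c_{\mathcal E}$ is the mean of the $c_v$ over the endpoints of $\mathcal E$ in $\Omega$. If there is no such endpoint, then $c_{\mathcal E}=0$, and also $\mu_i=0$ for both adjacent subdomains. In all cases, Lemma 4.2 gives $|c_{\mathcal P}-\mu_i|\le CU_i$ for $\mathcal P\subset\partial\Omega_i$.

Define $z$ subdomain by subdomain through

$$
z:=\mu_i+\sum_{\mathcal P\subset\partial\Omega_i}(c_{\mathcal P}-\mu_i)\,\vartheta_{\mathcal P}\qquad\text{on }\Omega_i.
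$$

Either $\mu_i=0$, or the $\vartheta_{\mathcal P}$ in this sum add up to one on $\partial\Omega_i$. Hence $z=u_0$ on every $\partial\Omega_i$, and $z\in V$. The sum has boundedly many terms, so Lemma 4.5 yields

$$
\|z-\mu_i\|_{L^\infty(\Omega_i)}\le CU_i,\qquad|z|_{H^1(\Omega_i)}^2\le C\Lambda U_i^2.\tag{4.10}
$$

A similar use of averages and bounded basis functions appears in [10].

Put $w:=u-z=(u-\mu_i)-(z-\mu_i)$. We apply (4.3) and Lemma 4.2 to the first term, and (4.10) and $|\Omega_{i,t}|\le CtH$ to the second. This gives

$$
|w|_{H^1(\Omega_i)}^2\le C\Lambda U_i^2,\qquad\|w\|_{L^2(\Omega_{i,t})}^2\le CtH\,U_i^2\quad(t>0).\tag{4.11}
$$

*The interior parts.* Let $u_i^\circ$ equal $z-u_0$ on $\Omega_i$ and zero elsewhere. It vanishes on $\Sigma$ and belongs to $V_i$. Because $u_0$ is discrete harmonic, the decomposition $z=u_0+\sum_iu_i^\circ$ is $a$-orthogonal. By (4.10),

$$
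a(u_0,u_0)+\sum_{i=1}^Na(u_i^\circ,u_i^\circ)=a(z,z)\le C\Lambda\,a(u,u).\tag{4.12}
$$

*The overlapping parts.* We use the usual partition of unity

$$
\theta_i:=I_h\Bigl(\eta_i\Big/\sum_j\eta_j\Bigr),\qquad\eta_i:=\max\bigl(0,1-\operatorname{dist}(\cdot,\Omega_i)/\delta\bigr).
$$

Then $0\le\theta_i\le1$ and $\sum_i\theta_i=1$. By (A3), $\theta_i$ vanishes outside $\Omega_i'$, and at most $N_0$ of the $\eta_j$ are nonzero on any element. Since $\sum_j\eta_j\ge1$, the quotients have gradients bounded by $C/\delta$.

Let $t_j:=\max(\delta,h_j)$. By (2.1) and (A2), $|\nabla\theta_i|\le C/t_j$ on $\Omega_j$. Moreover, $\nabla\theta_i=0$ on $\Omega_j\setminus\Omega_{j,2t_j}$, since only $\eta_j$ is nonzero on the elements that meet this set. Consequently,

$$
\begin{aligned}
\sum_{i=1}^N|\theta_i\odot w|_{H^1(\Omega_j)}^2
&\le C\Bigl(|w|_{H^1(\Omega_j)}^2+t_j^{-2}\|w\|_{L^2(\Omega_{j,2t_j})}^2\Bigr)&&[\text{Lemma 4.3}]\\
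&\le C\Bigl(\Lambda+\frac H\delta\Bigr)U_j^2.&&[\text{(4.11)}]
\end{aligned}\tag{4.13}
$$

Now set $u_i:=u_i^\circ+\theta_i\odot w\in V_i$ for $i\ge1$. Then $\sum_{i=0}^Nu_i=z+1\odot w=u$. Summing (4.13) over $j$ and combining it with (4.12) proves (4.9), and hence Theorem 4.1. $\square$

**Remark 4.6 (Less regular subdomains).** Theorem 4.1 remains true if the Lipschitz condition in (A1) is replaced by the John condition (4.2) and the layer estimate (4.3), since nothing else was used. The proof in [1] also relies on the John condition and such a layer estimate.

To obtain (1.1), even (4.3) can be weakened to $|\Omega_{i,t}|\le CtH$. Indeed, the Sobolev inequality on a disc and Lemma 4.2 give $\|u-\mu_i\|_{L^p(D_i)}^2\le Cp\,H^{4/p}U_i^2$ for $p\ge2$. By Hölder's inequality,

$$
\|u-\mu_i\|_{L^2(\Omega_{i,t})}^2\le Cp\,(H/t)^{2/p}\,tH\,U_i^2.
$$

Only $t\ge h$ occurs in (4.13). With $p=2+\log(H/h)$, the proof therefore gives $\kappa(M^{-1}A)\le C\bigl(\Lambda+(H/\delta)(1+\log(H/h))\bigr)$, which implies (1.1).

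**Remark 4.7 (Variable coefficients).** Lemma 4.2 compares averages across subdomain boundaries. Theorem 4.1, like [1, Theorem 4.1], concerns the Poisson problem. We make no claim about the independence of coefficient jumps indicated in [1, Remark 4.2].

## 5. Conclusion

For the two-dimensional Poisson problem under (A1)–(A3), the GDSW and RGDSW condition numbers for $\mathbb P_k$ and $\mathbb Q_k$ elements are bounded by $C(1+H/\delta+\log(Hk^2/h))$. The dependence on the degree is controlled by the univariate estimates (4.1) and Lemma 4.4.

The additive form is consistent with the $\mathbb Q_k$ experiments in [1, Section 5]. There, raising $k$ from 7 to 9 adds between 1.13 and 1.33 to the GDSW condition number for all four decompositions, although $H/\delta$ varies by a factor of eight. Virtual elements are not covered, since the argument uses a polynomial basis on each element.
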